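\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Direct Proof of the Performance Guarantee for Robust and Kernelized Data-Enabled Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the open-loop performance guarantee of Huang, Lygeros, and D\"orfler for robust and kernelized data-enabled predictive control (RoKDeePC). The guarantee assumes that the noise-free kernel predictor has bounded error and that the regularization parameters cover the noise in the data matrices. It states that, for a large enough penalty weight, the realized cost exceeds the optimization cost by at most the prediction error bound. We write the realized tracking error as a sum of five vectors and apply the triangle inequality once. The argument needs no min-max reformulation, worst-case perturbation, minimizer, or auxiliary solution. It keeps the original condition on the weight and applies to every value of the decision vector. We also give a sufficient weight that is computable from noisy data, show that the original condition is sharp for noise-free data without regularization or output constraints, and bound the tracking error of the quadratic formulation under the same two assumptions.
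\end{abstract}

\begin{IEEEkeywords}
Data-driven control, exact penalties, kernel methods, performance guarantees, predictive control.
\end{IEEEkeywords}

\section{Introduction}

A data-driven predictive controller selects its inputs by minimizing a cost built from recorded trajectories. Since the records are noisy, this cost differs from the one that the plant incurs, and a basic question is whether the former certifies the latter.

For linear systems, the Fundamental Lemma~\cite{willems} represents trajectories as linear combinations of recorded ones, and data-enabled predictive control (DeePC)~\cite{deepc} optimizes over the coefficients. Regularizing these coefficients has been linked to distributional robustness~\cite{coulson}, to practical closed-loop stability~\cite{berberich}, and to an implicit identification step~\cite{bridging}. A bound on the realized open-loop cost was obtained in~\cite{robust} from a min-max formulation.

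For nonlinear systems, Huang, Lygeros, and D\"orfler~\cite{source} combined this approach with kernel regression in \textit{robust and kernelized DeePC} (RoKDeePC). Their main result~\cite[Theorem~III.3]{source} bounds the realized cost by the optimization cost plus the error bound of the noise-free predictor, provided that the uncertainty sets cover the noise and a penalty weight is large enough. Its proof follows the pattern of~\cite{robust}. It converts the regularized problem into a min-max problem by a robust least-squares lemma adapted from~\cite{elghaoui}, and then compares a minimizer with the solution of the noise-free equations. Later work has addressed other nonlinear formulations~\cite{lazar,dejong}, closed-loop stability~\cite{liu}, and faster solvers~\cite{rokon}. We are not aware of another proof of the cost bound.

In this paper, we obtain the full theorem from one identity. The identity splits the realized tracking error into five vectors. One is the prediction error, and the other four are bounded by the four terms that the RoKDeePC objective adds to the input cost. The ingredients have clear precedents. The cancellation behind the identity is implicit in~\cite[Eq.~(26)]{source}, and our estimates of the two noise terms are those of the easy direction of~\cite[Theorem~3.1]{elghaoui}. For linear systems, \cite[Lemma~2]{berberich} bounds a prediction error by the sizes of the coefficient vector and a slack variable. The condition on the weight is of the kind familiar from exact penalization~\cite[Proposition~2.4.3]{clarke}, which was applied to DeePC in~\cite{bridging}. Our contribution is the shorter argument, which invokes none of these results.

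Section~II recalls the predictor and the RoKDeePC problem. Section~III proves the guarantee and compares the two proofs. Section~IV discusses the penalty weight and the quadratic formulation, and Section~V concludes.

\section*{Notation}

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the induced norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Vertical stacking is written ${\rm col}(\cdot)$. For a positive semidefinite $Q$, we set $\|x\|_Q=\|Q^{\frac12}x\|$ and $\|A\|_Q=\|Q^{\frac12}A\|$. Even when $Q$ is singular, $\|\cdot\|_Q$ satisfies the triangle inequality and $\|Ax\|_Q\le\|A\|_Q\|x\|$. Recall also that $\|A\|\le\|A\|_F$.

\section{Kernel-Based Prediction and Control}

\subsection{Review of the kernel-based predictor}

We work in the setting of~\cite{source}. Consider a system with $m$ inputs and $p$ outputs, a prediction horizon $N$, and $H_c$ recorded trajectories. The $j$th record consists of a regressor $x_j$, which stacks past inputs, past outputs, and future inputs, and of the resulting future outputs, which form the $j$th column of $\bar Y_{\rm F}\in\mathbb{R}^{pN\times H_c}$. A positive semidefinite kernel $K$ defines the Gram matrix $\mathbf{\bar K}\succeq0$ with entries $K(x_i,x_j)$.

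Given an initial trajectory $(u_{\rm ini},\bar y_{\rm ini})$ and an input sequence $u\in\mathbb{R}^{mN}$, let $\bar k\in\mathbb{R}^{H_c}$ have entries $K(x_j,{\rm col}(u_{\rm ini},\bar y_{\rm ini},u))$. Kernel regression with parameter $\gamma>0$ predicts the future outputs as $M\bar k$, where
\begin{equation}\label{eq:M}
M=\bar Y_{\rm F}\bar V^{-1},\qquad \bar V=\mathbf{\bar K}+\gamma I .
\end{equation}
We denote by $y_{\rm sys}$ the outputs that the system actually produces when $u$ is applied over the whole horizon.

\textbf{Exact and Measured Quantities.} A bar marks noise-free data. The controller only has the noisy counterparts $\hat Y_{\rm F}$, $\mathbf{\hat K}$, $\hat k$, and $\hat V=\mathbf{\hat K}+\gamma I$. The deviations are
\begin{equation*}
\Delta_Y=\bar Y_{\rm F}-\hat Y_{\rm F},\quad
\Delta_K=\mathbf{\bar K}-\mathbf{\hat K},\quad
\Delta_k=\bar k-\hat k .
\end{equation*}
No structure is required of the noisy quantities. The vectors $\bar k$, $\hat k$, $\Delta_k$, and $y_{\rm sys}$ depend on $u$ and on the initial trajectory, and we suppress these arguments.

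\subsection{Review of the RoKDeePC problem}

Fix an input cost $\ell:\mathbb{R}^{mN}\to\mathbb{R}$, a reference $r\in\mathbb{R}^{pN}$, a matrix $Q\succeq0$, and parameters $\lambda_k,\rho_1,\rho_2\ge0$. RoKDeePC minimizes
\begin{equation}\label{eq:cost}
\begin{split}
c(u,g)={}&\ell(u)+\|\hat Y_{\rm F}g-r\|_Q+\rho_2\|g\|\\
&+\lambda_k\|\hat Vg-\hat k\|+\lambda_k\rho_1\sqrt{\|g\|^2+1}
\end{split}
\end{equation}
over $u\in\mathcal{U}$ and $g\in\mathcal{G}$. The sets $\mathcal{U}\subseteq\mathbb{R}^{mN}$ and $\mathcal{G}\subseteq\mathbb{R}^{H_c}$ encode the input and output constraints, and they may be arbitrary here. The two costs to be compared are
\begin{equation*}
\begin{split}
c_{\rm opt}(u)&=\inf_{g\in\mathcal{G}}c(u,g),\\
c_{\rm realized}(u)&=\ell(u)+\|y_{\rm sys}-r\|_Q .
\end{split}
\end{equation*}
The first is the optimization cost of~\cite[Eq.~(21)]{source}, written as an infimum because we do not need it to be attained.

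\section{Performance Guarantee of RoKDeePC}

\subsection{The guarantee and its proof}

We use the two assumptions of~\cite{source}, stated for a given initial trajectory and input sequence.

\begin{assumption}\label{as:pred}
The noise-free predictor satisfies $\|y_{\rm sys}-M\bar k\|_Q\le\beta_e$.
\end{assumption}

\begin{assumption}\label{as:noise}
The deviations satisfy $\|[\Delta_K\;\Delta_k]\|_F\le\rho_1$ and $\|Q^{\frac12}\Delta_Y\|_F\le\rho_2$.
\end{assumption}

Assumption~\ref{as:noise} says that the true deviations lie in the uncertainty sets $\mathcal{D}_{F1}$ and $\mathcal{D}_{F2}$ of~\cite{source}. It is imposed there on a compact set of initial trajectories and inputs, but we will not need compactness. Define the gain of the predictor as
\begin{equation*}
\mu=\|M\|_Q .
\end{equation*}
This number does not depend on $u$, $r$, or the initial trajectory. Hence, in the next result, one weight serves for all of them.

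\begin{theorem}\label{thm:main}
Let $\lambda_k\ge\mu$. For every initial trajectory and input $u$ at which Assumptions~\ref{as:pred} and~\ref{as:noise} hold,
\begin{equation}\label{eq:pointwise}
c_{\rm realized}(u)\le c(u,g)+\beta_e\quad\text{for all } g\in\mathbb{R}^{H_c}.
\end{equation}
In particular,
\begin{equation}\label{eq:main}
c_{\rm realized}(u)\le c_{\rm opt}(u)+\beta_e .
\end{equation}
\end{theorem}

\begin{proof}
For every $g$,
\begin{equation}\label{eq:identity}
\begin{split}
y_{\rm sys}-r={}&(y_{\rm sys}-M\bar k)+(\hat Y_{\rm F}g-r)+\Delta_Yg\\
&-M(\hat Vg-\hat k)-M[\Delta_K\;\Delta_k]\,{\rm col}(g,-1).
\end{split}
\end{equation}
Indeed, the second and third terms sum to $\bar Y_{\rm F}g-r$, and the last two sum to $-M(\bar Vg-\bar k)=M\bar k-\bar Y_{\rm F}g$ by~\eqref{eq:M}. The triangle inequality and the two assumptions give, term by term,
\begin{equation}\label{eq:bound}
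\begin{split}
\|y_{\rm sys}-r\|_Q\le{}&\beta_e+\|\hat Y_{\rm F}g-r\|_Q+\rho_2\|g\|\\
&+\mu\|\hat Vg-\hat k\|+\mu\rho_1\sqrt{\|g\|^2+1}.
\end{split}
\end{equation}
Add $\ell(u)$ and use $\mu\le\lambda_k$ to get~\eqref{eq:pointwise}. The infimum over $g\in\mathcal{G}$ gives~\eqref{eq:main}.
\end{proof}

Inequality~\eqref{eq:main} is the conclusion of~\cite[Theorem~III.3]{source}. That theorem asserts the existence of a suitable weight, and its proof requires $\lambda_k^2I\succeq M^\top QM$, which is exactly $\lambda_k\ge\mu$. We therefore recover both the statement and its threshold. Moreover, \eqref{eq:bound} uses only induced norms, so these may replace the Frobenius norms in Assumption~\ref{as:noise}.

\subsection{Comparison with the min-max argument}

The proof in~\cite{source} has four stages, listed here with the numbering of that paper.
\begin{enumerate}
\item The regularized cost is identified with a worst-case cost by constructing a rank-one maximizing perturbation (Lemma~III.1 and Corollary~III.2).
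\item A minimizer $g^\star$ of the min-max problem is selected, and the maximum is bounded below by its value at the true deviations (Eq.~(23)).
\item A solution $\bar g$ of the noise-free equations is introduced, and a block system is solved for $\bar g-g^\star$ (Eqs.~(24)--(26)).
\item The outcome is substituted back and estimated in a chain of five inequalities (Eq.~(27)).
\end{enumerate}
Our proof keeps two elementary facts from these stages: the relation $M\bar V=\bar Y_{\rm F}$ and the norm estimates of the two noise terms. The rest can be dropped because the right-hand side of~\eqref{eq:identity} is the same vector for every $g$. No particular $g$ has to be selected or compared with another, and the only perturbation that appears is the one that actually occurred.

The first stage remains of independent interest, since it explains the regularizer. However, the guarantee does not need it even if one \emph{defines} $c_{\rm opt}$ by the min-max problem~\cite[Eq.~(17)]{source}. Merging the second term of~\eqref{eq:identity} with the third, and the fourth with the fifth, gives under Assumption~\ref{as:pred} and $\lambda_k\ge\mu$ that
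\begin{equation*}
c_{\rm realized}(u)-\beta_e\le\ell(u)+\|\bar Y_{\rm F}g-r\|_Q+\lambda_k\|\bar Vg-\bar k\| .
\end{equation*}
The right-hand side is the min-max objective at the true deviations. For every $g$, it is therefore at most the maximum over any uncertainty sets that contain them.

\section{Penalty Weights and Quadratic Costs}

The results of this section are supplements, and Theorem~\ref{thm:main} does not depend on them.

\subsection{Choice of the penalty weight}

The gain $\mu$ involves noise-free data. It can be replaced by a quantity that the controller knows.

\begin{corollary}
Under Assumptions~\ref{as:pred} and~\ref{as:noise}, inequalities~\eqref{eq:pointwise} and~\eqref{eq:main} hold whenever $\lambda_k\ge(\|\hat Y_{\rm F}\|_Q+\rho_2)/\gamma$.
\end{corollary}

\begin{proof}
Since $\mathbf{\bar K}\succeq0$, we have $\|\bar V^{-1}\|\le1/\gamma$. Hence $\mu\le\|\hat Y_{\rm F}+\Delta_Y\|_Q/\gamma\le(\|\hat Y_{\rm F}\|_Q+\rho_2)/\gamma$.
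\end{proof}

In the other direction, no threshold below $\mu$ is valid for all references and all $\rho_1,\rho_2\ge0$.

\begin{proposition}
Suppose that all deviations vanish, $\rho_1=\rho_2=0$, $\mathcal{G}=\mathbb{R}^{H_c}$, and $0\le\lambda_k<\mu$. For every $u$ at which Assumption~\ref{as:pred} holds, there is a reference $r$ for which~\eqref{eq:main} fails.
\end{proposition}

\begin{proof}
Choose a unit vector $v$ with $\|Mv\|_Q=\mu$ and a number $t>2\beta_e/(\mu-\lambda_k)$. Set $g=\bar V^{-1}(\bar k+tv)$ and $r=\bar Y_{\rm F}g=M\bar k+tMv$. Then $c_{\rm opt}(u)\le c(u,g)=\ell(u)+\lambda_kt$. The response $y_{\rm sys}$ to the fixed input $u$ does not depend on $r$, so Assumption~\ref{as:pred} gives
\begin{equation*}
c_{\rm realized}(u)\ge\ell(u)+\mu t-\beta_e>\ell(u)+\lambda_kt+\beta_e .\qedhere
\end{equation*}
\end{proof}

A smaller weight may still suffice for a particular reference, or when $\rho_1$ or $\rho_2$ is positive.

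\subsection{Quadratic formulation}

The implementations in~\cite{source,rokon} minimize
\begin{equation*}
c_q(u,g)=\ell(u)+\|\hat Y_{\rm F}g-r\|_Q^2+\lambda_k'\|\hat Vg-\hat k\|^2+\lambda_g\|g\|^2
\end{equation*}
in place of~\eqref{eq:cost}. In~\cite[Proposition~IV.1]{source}, the two costs are related through their optimality conditions, with equivalent parameters that depend on the minimizer. If only a bound on the tracking error is wanted, it can be read from~\eqref{eq:bound}.

\begin{corollary}
Let Assumptions~\ref{as:pred} and~\ref{as:noise} hold at $u$, and let $\lambda_k',\lambda_g>0$. Then, for all $g\in\mathbb{R}^{H_c}$,
\begin{equation*}
\|y_{\rm sys}-r\|_Q\le\kappa\sqrt{c_q(u,g)-\ell(u)}+\beta_e+\mu\rho_1 ,
\end{equation*}
where $\kappa=\sqrt{1+\mu^2/\lambda_k'+(\mu\rho_1+\rho_2)^2/\lambda_g}$.
\end{corollary}

\begin{proof}
Inequality~\eqref{eq:bound} does not involve $\lambda_k$. Since $\sqrt{\|g\|^2+1}\le\|g\|+1$, its right-hand side is at most $\beta_e+\mu\rho_1+a^\top b$, where
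\begin{equation*}
\begin{split}
a&={\rm col}\Big(1,\ \mu/\sqrt{\lambda_k'},\ (\mu\rho_1+\rho_2)/\sqrt{\lambda_g}\Big),\\
b&={\rm col}\Big(\|\hat Y_{\rm F}g-r\|_Q,\ \sqrt{\lambda_k'}\,\|\hat Vg-\hat k\|,\ \sqrt{\lambda_g}\,\|g\|\Big).
\end{split}
\end{equation*}
Now apply the Cauchy--Schwarz inequality, noting that $\|a\|=\kappa$ and $\|b\|^2=c_q(u,g)-\ell(u)$.
\end{proof}

The constant $\kappa$ does not depend on $(u,g)$, so the bound also covers a solver that is stopped before convergence.

\section{Conclusions}

The open-loop performance guarantee of RoKDeePC was derived from one identity and one application of the triangle inequality, with the assumptions and the penalty threshold of the original result. Under the same assumptions, the argument also supplied a computable sufficient weight and a tracking bound for the quadratic formulation. Like the original theorem, these statements concern a single prediction horizon and take the error bound $\beta_e$ as given. They make no claim about closed-loop stability.

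\end{document}
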